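# Sharp dimension thresholds for the chi-square approximation of Wald's copula-based statistics over all subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald's statistic of Nasri and Rémillard adds the squared copula-based covariances of all subsets of $d$ variables, or of $d$ consecutive values of a time series. Its null limit is chi-square for fixed $d$. We determine how fast $d$ may grow with the sample size $n$. We assume a fixed common margin, continuous or not, a fixed score distribution with finite moments, $d\to\infty$ and $d=O(\log n)$. Unless the standardised score is $\pm1$, the chi-square approximation holds if and only if $n/n_*(d)\to\infty$, for an explicit $n_*(d)$ shared by the serial and non-serial cases. For continuous margins, $n_*(d)=(12/5)^d$ with Spearman's scores and $n_*(d)=3^d$ with van der Waerden's scores. For exponentially smaller samples, we find ranges in which the level tends to $1/2$, to $1-1/p$ for a stable index $p$ (under a non-lattice condition), and to $0$. Removing the terms that share observations gives a statistic that needs exponentially fewer data, and we find its critical exponent.

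## 1. Introduction

Möbius transforms split a hypothesis of independence into one component for each subset of the variables. They are used in two cases: (i) the non-serial case, where one tests whether the $d$ components of iid vectors are independent; (ii) the serial case, where one tests whether a time series is iid by looking at $d$ consecutive values. See Genest and Rémillard (2004) for continuous margins, and Genest et al. (2019) and Nasri (2022) for arbitrary margins.

Nasri and Rémillard (2023) attach to each subset $A$ a normalised covariance $r_{A,n}$, computed from the empirical multilinear copula. For fixed $d$, they prove that the variables $n^{1/2}r_{A,n}$ are asymptotically independent and standard Gaussian under the null hypothesis. Wald's statistic $L_n=n\sum_A r_{A,n}^2$ can therefore be compared with a chi-square quantile, without resampling. However, the number $\nu$ of subsets is of order $2^d$, so one should ask how far this result extends when $d$ grows.

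The available results do not settle this question. Bücher and Pakzad (2024) let $d$ grow polynomially, for Cramér–von Mises statistics of subsets of bounded size, in the non-serial case with continuous margins. Peng and Schick (2018) and Fang and Koike (2020) give sufficient conditions for the chi-square approximation of the squared norm of a sum of independent vectors. In the non-serial case with a known margin, Theorem 3.2 of the latter shows that $\{(3+EZ^4)/2\}^d=o(n)$ is sufficient, where $Z$ is the standardised score. This does not cover estimated margins or overlapping observations, and it gives no necessary condition for $L_n$.

We obtain a necessary and sufficient condition, with estimated margins and in both cases. It agrees with the fourth-moment condition for some scores and is strictly weaker for others. We also describe how the test fails below the threshold, and how much is gained by a simple correction.

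The failure comes from the diagonal of the quadratic form, an effect known for Pearson's statistic (Morris, 1975; Haberman, 1988). Here the diagonal is a sum of $n$ products of $d$ factors. For independent products, the transition from Gaussian to stable limits is that of the random energy model. It is due to Bovier et al. (2002), Ben Arous et al. (2005) and Cranston and Molchanov (2005); see Kabluchko (2010) for the lattice case. The critical values $I(1)$ and $I(2)$ below are theirs. Our products overlap in the serial case and are built from ranks in both cases, and most of the work lies in handling these two forms of dependence.

Section 2 introduces the statistics and the assumptions. Section 3 gives the threshold and the behaviour below it. The corrected statistic is studied in Section 4. Auxiliary results and proofs are in Appendices A and B.

## 2. Copula-based covariances and Wald's statistic

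We always work under the null hypothesis. In the non-serial case, the $X_{tj}$, $t\le n$, $j\le d$, are iid with cdf $F$. In the serial case, $Y_1,\dots,Y_n$ are iid with cdf $F$, time is taken modulo $n$, and $X_{tj}=Y_{t+1-j}$.

Let $K$ be a cdf with mean $\mu$. For any cdf $G$, set
$$\mathcal K_G(x)=\int_0^1K^{-1}\big[G(x-)+s\{G(x)-G(x-)\}\big]\,ds .$$
The uniform, Gaussian and exponential choices of $K$ give the scores of Spearman, van der Waerden and Savage.

**Assumption 1.** The cdfs $F$ and $K$ are fixed and non-degenerate, and $K$ has finite moments of all orders. Also, $d=d_n\to\infty$ and $d=O(\log n)$.

For $X\sim F$, the variance $\varsigma^2$ of $\mathcal K_F(X)$ is then positive. Set $Z=\{\mathcal K_F(X)-\mu\}/\varsigma$, and define $Z_{tj}$ from $X_{tj}$ in the same way. If $F_{nj}$ is the empirical cdf of $X_{1j},\dots,X_{nj}$, the observable scores are
$$\hat Z_{tj}=\frac{\mathcal K_{F_{nj}}(X_{tj})-\mu}{s_{nj}},\qquad s_{nj}^2=\frac1n\sum_{t=1}^n\{\mathcal K_{F_{nj}}(X_{tj})-\mu\}^2,$$
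with $0/0=0$. When $s_{nj}>0$, they satisfy $\sum_t\hat Z_{tj}=0$ and $\sum_t\hat Z_{tj}^2=n$.

Let $\mathcal A$ be the class of sets $A\subset\{1,\dots,d\}$ with $|A|\ge2$. In the serial case, we also require $1\in A$. The size $\nu$ of $\mathcal A$ is $2^d-d-1$ in the non-serial case and $2^{d-1}-1$ in the serial case. Set
$$r_{A,n}=\frac1n\sum_{t=1}^n\prod_{j\in A}\hat Z_{tj},\qquad L_n=n\sum_{A\in\mathcal A}r_{A,n}^2 .$$
This is the statistic $L_{n,d,d}$ of Nasri and Rémillard (2023). One can also write
$$L_n=\frac1n\sum_{s,t}\hat H_{st},\qquad \hat H_{st}=\sum_{A\in\mathcal A}\prod_{j\in A}\hat Z_{sj}\hat Z_{tj}.$$

Finally, set
$$V=1+Z^2,\qquad \psi(p)=\log EV^p,\qquad I(p)=p\psi'(p)-\psi(p).$$
The function $\psi$ is finite and convex, with $\psi(0)=0$ and $\psi(1)=\log2$.

**Assumption 2.** The variable $Z^2$ is not almost surely constant.

This excludes only the case $P(Z=\pm1)=1/2$. Under Assumption 2, $\psi''>0$ and $I$ is strictly increasing on $(0,\infty)$.

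## 3. Asymptotic behaviour of Wald's statistic when the dimension grows

Define
$$\log\beta=\min_{1<p\le2}\frac{\psi(p)-(p/2)\log2}{p-1}.\tag{1}$$
The derivative of this ratio has the sign of $(p-1)\psi'(p)-\psi(p)+\frac12\log2$. Under Assumption 2, the latter is strictly increasing and is negative at $p=1$. Hence the minimiser $p_*$ is unique, and $p_*=2$ if and only if $\psi'(2)\le\psi(2)-\frac12\log2$. It follows that
$$\log\beta+\tfrac12\log2\ge\psi'(p_*),\quad\text{with equality if }p_*<2.\tag{2}$$
Strict convexity also gives $\log\beta>\psi'(1)>\log2$. Set
$$n_*(d)=\begin{cases}\beta^d=\{(3+EZ^4)/2\}^d,&p_*=2,\\[2pt] \beta^d\,d^{-1/(2p_*-2)},&p_*<2.\end{cases}$$

The main result is proven in Appendix B.4.

**Theorem 1.** *Under Assumptions 1–2, in both the non-serial and the serial case,*
$$\sup_x\left|P(L_n\le x)-P(\chi^2_\nu\le x)\right|\to0\tag{3}$$
*if and only if $n/n_*(d)\to\infty$.*

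**Example 1.** Let $F$ be continuous.

For Spearman's scores, $EV^2=24/5$ and $EV^3=464/35$. Thus $\psi'(2)\le\psi(3)-\psi(2)<\psi(2)-\frac12\log2$, and (3) holds if and only if $(12/5)^d=o(n)$.

For van der Waerden's scores, $EV^2=6$ and $EV^3=28$. Apply Jensen's inequality to the concave function $v\log v/(v-1)$, with weight $V(V-1)/4$. This gives $\psi'(2)\le\frac{22}{27}\log\frac{11}2<\log(6/\sqrt2)$. Hence (3) holds if and only if $3^d=o(n)$.

For Savage's scores, the fourth-moment condition is $6^d=o(n)$. Numerical evaluation of (1) gives $p_*\approx1.7$ and $\beta\approx5.5$, so that condition is not necessary.

The next result, proven in Appendix B.3, describes smaller samples. A variable is called non-lattice if it is not supported by any set $a+h\mathbb Z$.

**Theorem 2.** *Suppose that Assumptions 1–2 hold and that $(\log n)/d\to\lambda<\log\beta$. Then, in both cases, $|L_n-\nu|/\sqrt\nu\to\infty$ in probability. Moreover, for any $\alpha\in(0,1)$, the probability that $L_n$ exceeds the $1-\alpha$ quantile of $\chi^2_\nu$ converges to*

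*(i) $1/2$, if $\lambda>I(2)$;*

*(ii) $1-1/p$, if $\lambda=I(p)$ with $1<p<2$ and $\log V$ is non-lattice;*

*(iii) $0$, if $\lambda<I(1)$. In this case $L_n/\nu\to0$ in probability.*

The limits do not depend on $\alpha$. The theorems also identify the range of dimensions that is safe for every margin.

**Corollary 1.** *Let $K$ and $d$ be as in Assumption 1. In both cases, (3) holds for every non-degenerate $F$ if and only if $d=o(\log n)$.*

*Proof.* Sufficiency follows from Theorem 1 or, when $Z^2\equiv1$, from Proposition 1 and Theorem 3 below. Conversely, if $F$ is Bernoulli with parameter $u<1/2$, then $\log\beta>\psi'(1)=\frac12E(V\log V)\ge\frac12\log(1/u)$. So $\beta$ can be made arbitrarily large, and Theorem 1 applies. ∎

**Remark 1.** For $d=5$, the three values of $\beta^d$ in Example 1 are about $80$, $240$ and $5000$. For their nearly continuous margin $F_6$ and $n=500$, Nasri and Rémillard (2023, Table 1) report levels of $5.1\%$, $4.7\%$ and $7.1\%$. This is in line with the thresholds, although our results are only asymptotic.

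## 4. A corrected statistic

Call a *site* the index of one observation: a pair $(t,j)$ in the non-serial case, and a time in the serial case. The *window* of $t$ is the set of the $d$ sites of $X_{t1},\dots,X_{td}$. Write $s\perp t$ when the windows of $s$ and $t$ are disjoint, and set
$$b_n=n\sqrt{2\nu},\qquad T_n=b_n^{-1}\sum_{s\perp t}\hat H_{st}.$$
Removing the diagonal is a familiar device; see Zelterman (1987) and Chen and Qin (2010). Since a sum over all subsets factorises, $T_n$ can be computed in $O(n^2d)$ operations.

To compare $L_n$ and $T_n$, set $W_t=\prod_{j=1}^d(1+Z_{tj}^2)$ in the non-serial case and $W_t=Z_{t1}^2\prod_{j=2}^d(1+Z_{tj}^2)$ in the serial case. Let $m=EW_t$, which is $2^d$ or $2^{d-1}$, and define
$$\Sigma_n=\sum_{t=1}^n(W_t-m),\qquad M_n(p)=\{ne^{d\psi(p)}\}^{1/p}.$$

**Proposition 1.** *Under Assumption 1, for each $p\in[1,2]$ there is $\kappa>0$ such that, for every $\epsilon>0$,*
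$$n(L_n-\nu)=\Sigma_n+b_nT_n+O_P\{e^{-\kappa d}M_n(p)+2^dn^{1/2+\epsilon}\}.$$

Next, let $Z'$ be an independent copy of $Z$, and set
$$g=(1+ZZ')^2/2,\qquad J=\tfrac12E(g\log g).$$

**Theorem 3.** *Suppose that Assumption 1 holds and that $(\log n)/d\to\lambda\in(0,\infty]$. In both cases, $T_n$ converges in law to $N(0,1)$ if $\lambda>J$, and $T_n\to0$ in probability if $\lambda<J$.*

These two results are proven in Appendices B.1 and B.2. To compare $J$ with $\log\beta$, let $V'=1+Z'^2$. With respect to the law of $(Z,Z')$, $g$ is a density with marginal densities $V/2$ and $V'/2$, and $g\le VV'/2$. The non-negativity of mutual information and this upper bound give
$$I(1)\le J\le\psi'(1)-\tfrac12\log2.\tag{4}$$
Under Assumption 2, it follows that $e^J<\beta/\sqrt2$. The correction therefore reduces the required sample size exponentially.

**Example 2.** For continuous margins, numerical integration gives $e^J\approx1.35$ for Spearman's scores and $e^J\approx1.43$ for van der Waerden's scores, against $\beta=2.4$ and $\beta=3$. With these scores, $T_n$ can be asymptotically Gaussian when there are far more subsets than observations.

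## 5. Conclusion

For a common margin and score satisfying Assumptions 1–2, we found exactly when the chi-square approximation of Wald's statistic holds. We also found the critical exponent of a corrected statistic. Both are the same in the serial and non-serial cases.

We did not determine the limiting level for $\lambda\in\{I(1),I(2)\}$ or in the lattice case of Theorem 2(ii), nor the limit of $T_n$ for $\lambda=J$. Unequal margins and the power of $T_n$ remain to be studied.

## Appendix A. Auxiliary results

Assumption 1 is in force and $n$ is large. The positive constants $c,C,\kappa$ may change from line to line. A *column* is one of the $d$ samples in the non-serial case, and the whole series in the serial case. We write $\langle\cdot\rangle$ for the average over a column. In the serial case, $Z_t=Z_{t1}$ and $V_t=1+Z_t^2$. A hat indicates that $Z$ is replaced by $\hat Z$.

### A.1. Empirical scores and random permutations

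**Lemma 1.** *Fix $p\in[1,2]$ and $\epsilon\in(0,1/20)$, and set $\delta=n^{-1/60}$. With probability tending to one, every column satisfies $s_{nj}>0$ and*
$$\max(|Z|,|\hat Z|)\le n^\epsilon,\qquad |\langle Z\rangle|+|\langle Z^2\rangle-1|\le n^{\epsilon-1/2},$$
$$\langle Z^4\rangle\le C,\qquad\langle V^p\rangle\le e^{\psi(p)}+\delta,\qquad\langle(\hat Z-Z)^4\rangle\le\delta^4 .$$

*Proof.* We compare ranks with uniforms, as in Hájek (1961). Write a column as $X_t=F^{-1}(U_t)$. Let $R_t$ be the rank of $U_t$, and set $\hat U_t=(R_t-U_t')/n$, where the $U'_t$ are further independent uniforms. Then $\hat U_t$ is uniform, and $E(\hat U_t-U_t)^2\le C/n$.

Given the column $\mathbf X$, $U_t$ is uniform on $[F(X_t-),F(X_t)]$ and $\hat U_t$ is uniform on $[F_n(X_t-),F_n(X_t)]$. Hence
$$\mathcal K_F(X_t)=E\{K^{-1}(U_t)\mid\mathbf X\},\qquad\mathcal K_{F_n}(X_t)=E\{K^{-1}(\hat U_t)\mid\mathbf X\}.$$
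In particular, every moment of these variables is bounded uniformly in $n$.

The probability that exactly one of $U_t,\hat U_t$ is at most $u$ is bounded by $2\min(u,1-u)$. It is also bounded by
$$P(|U_t-u|\le n^{-1/3})+P(|\hat U_t-U_t|>n^{-1/3})\le Cn^{-1/3}.$$
So $\Delta=K^{-1}(\hat U_t)-K^{-1}(U_t)$ satisfies
$$E|\Delta|\le Cn^{-1/6}\int\sqrt{K(1-K)}\,dx,\qquad E\Delta^4\le(E|\Delta|\,E|\Delta|^7)^{1/2}\le Cn^{-1/12}.$$

By Jensen's and Markov's inequalities, $\langle(\mathcal K_{F_n}-\mathcal K_F)^4\rangle\le n^{-1/13}$ in all $O(\log n)$ columns, with probability tending to one. The bounds on averages of functions of $Z$ follow from Chebyshev's inequality. Together they give $|s_{nj}-\varsigma|\le Cn^{-1/52}$, and then the last bound. The bound on the maxima follows from Markov's inequality with a high moment. ∎

Let $E^*$ denote expectation given the order statistics of the columns. The event in Lemma 1 is determined by them, and we work on this event whenever we use $E^*$. Under $E^*$, the $n$ pairs $(Z,\hat Z)$ of a column are assigned to its sites by a uniform permutation $\pi$, independently across columns. Let $E^\circ$ denote the corresponding expectation for sampling with replacement.

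**Lemma 2.** *Set $\theta=n^j/\{n(n-1)\cdots(n-j+1)\}$, so that $\theta=1+O(j^2/n)$ for $j\le4d$.*

*(a) If $|f_1|,\dots,|f_j|\le M$, then*
$$\Big|\theta^{-1}E^*\prod_{l=1}^jf_l\{\pi(l)\}-\prod_l\langle f_l\rangle\Big|\le\prod_l\big(|\langle f_l\rangle|+jMn^{-1/2}\big)-\prod_l|\langle f_l\rangle| .$$

*(b) For a non-negative function $f$ of $j$ sites of a column, $E^*f\le\theta E^\circ f$.*

*(c) Let $f_1,\dots,f_n$ be the time shifts of a function of one window (non-serial case) or of $2d$ consecutive sites (serial case). Under $E^*$, for $1\le p\le2$,*
$$\Big\|\sum_t(f_t-E^*f_t)\Big\|_p\le4d\,n^{1/p}\|f_1\|_p .$$

*Proof.* (a) The indicator that $i_1,\dots,i_j$ are distinct equals $\det(\mathbb I\{i_l=i_{l'}\})$. Expand the determinant, multiply by $\prod_l f_l(i_l)$, and average over all $n^j$ tuples. A fixed point $l$ contributes $\langle f_l\rangle$. A cycle of length $h\ge2$ contributes at most $M^hn^{1-h}\le(Mn^{-1/2})^h$ in absolute value. At most $j^h$ permutations move exactly a given set of $h$ points, which gives the bound.

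(b) Each tuple of distinct labels has probability $\theta n^{-j}$.

(c) The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives, for any function $\Psi$ of $\pi$,
$$\operatorname{var}\Psi\le\frac1{2n}\sum_{\tau}E|\Psi(\pi\tau)-\Psi(\pi)|^2,$$
where the sum is over transpositions. For independent columns, these bounds add. A transposition changes at most $4d$ of the $f_t$ in the serial case, and at most two in the non-serial case. This proves the claim for $p=2$. For $p=1$ it is the triangle inequality, and the Riesz–Thorin theorem gives the other values. ∎

### A.2. Reduction to independent blocks

In the non-serial case, set $\ell=1$ and $N=n$, and let block $a$ be $\{a\}$. In the serial case, set
$$k=\lfloor d^{2/3}\rfloor,\qquad \ell=kd^5,\qquad N=\lfloor n/(\ell+d)\rfloor,$$
and let block $a$ consist of the $\ell$ consecutive times ending at $a(\ell+d)$. Times in different blocks have disjoint windows, and $N\ell/n\to1$.

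Let $\xi_t=(\prod_{j\in A}Z_{tj})_{A\in\mathcal A}$. With sums over block $a$, set $B_a=\sum W_t$ and $\eta_a=\ell^{-1/2}\sum\xi_t$. The pairs $(B_a,\eta_a)$ are iid. The coordinates of $\eta_a$ are centred and orthonormal, because distinct pairs $(t,A)$ correspond to distinct sets of sites. Define
$$D_n=\sum_{a=1}^N(B_a-\ell m),\qquad Q_n=\frac1{N\sqrt{2\nu}}\sum_{a\ne a'}\eta_a\cdot\eta_{a'},$$
and note that $EQ_n^2\le1$.

For $x\ge0$, let $\rho(x)=\min(x,x^2)$, and define $\sigma_n$ by $nE\rho(W_1/\sigma_n)=1$. Since $\rho(x)\le x^p$, we have $\sigma_n\le M_n(p)$ for every $p\in[1,2]$. Since $\rho$ is superadditive,
$$nE\rho(W_1/x)\le2NE\rho(B_1/x),\qquad x>0.\tag{5}$$
For iid variables $\zeta_i\ge0$, truncation at $1$ gives
$$E\Big|\sum_{i\le j}(\zeta_i-E\zeta_i)\Big|\le\{jE\rho(\zeta_1)\}^{1/2}+2jE\rho(\zeta_1).\tag{6}$$

**Lemma 3.** *One has $E|\Sigma_n-D_n|\le C\sigma_n/d$, and $T_n-Q_n\to0$ in probability.*

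*Proof.* The first claim concerns only the serial case. The $O(n/d^4)$ times outside the blocks can be split into at most $2d$ classes, each with pairwise disjoint windows. By (6), each class contributes at most $C\sigma_n/d^2$.

For the second claim, write $T_n=2b_n^{-1}\sum_\Lambda\hat Z_\Lambda$, where $\hat Z_\Lambda$ is the product of the scores over a set $\Lambda$ of sites. There is one $\Lambda$ for each unordered pair $s\perp t$ and each $A\in\mathcal A$. It is the union of two *halves*, namely the copies of $A$ in the two windows. There are at most $n^2\nu/2$ such sets.

These sets are distinct. This is clear in the non-serial case. In the serial case, cut the circle in a longest gap of $\Lambda$, which has length at least $d$. The halves are then the first $|A|$ and the last $|A|$ sites, and they end at $s$ and $t$.

Hence the $Z_\Lambda$ are orthonormal, and $\tilde T_n=2b_n^{-1}\sum_\Lambda Z_\Lambda$ satisfies
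$$E\{\tilde T_n-(N\ell/n)Q_n\}^2\le1-N(N-1)\ell^2/n^2\to0 .$$

It remains to compare $T_n$ and $\tilde T_n$. Let each of $Z^{(1)},Z^{(2)}$ stand for $Z$ or $\hat Z$, and put $x=n^{-1/3}$. By Lemma 1, $\langle Z^{(1)}Z^{(2)}\rangle=1+O(\delta)$. Lemma 2(a), applied in each column with $M=n^{2\epsilon}$, gives uniformly
$$E^*Z^{(1)}_\Lambda Z^{(2)}_\Lambda=1+o(1),\qquad|E^*Z^{(1)}_\Lambda Z^{(2)}_{\Lambda'}|\le2x^{|\Lambda\triangle\Lambda'|}.$$
Therefore
$$E^*(T_n-\tilde T_n)^2\le o(1)+8\max_\Lambda\sum_{\Lambda'\ne\Lambda}x^{|\Lambda\triangle\Lambda'|}.\tag{7}$$

The windows that meet $\Lambda$ cover at most $6d$ sites. We count the sets $\Lambda'$ with $|\Lambda\triangle\Lambda'|=j$.

- If both halves of $\Lambda'$ meet $\Lambda$, there are at most $(6d)^j$ choices.
- If exactly one half $\Lambda_1$ meets $\Lambda$, then $j=|\Lambda\triangle\Lambda_1|+|\Lambda_1|\ge|\Lambda|\ge4$. There are at most $(7d)^j$ choices for $\Lambda_1$, and $n$ for its translate.
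- If neither half meets $\Lambda$, then $j\ge8$, and there are at most $n^2d^j$ choices.

The sum in (7) is thus $O\{dx+n(dx)^4+n^2(dx)^8\}$, which tends to $0$. ∎

### A.3. Tails of products and of blocks

Here Assumption 2 also holds. Let $\Pi_j$ be a product of $j$ independent copies of $V$, and let $P_p$ be the law with density $\Pi_j^pe^{-j\psi(p)}$. Under $P_p$, $\log\Pi_j$ is a sum of $j$ iid variables with mean $\psi'(p)$ and variance $\psi''(p)$. Since $P(Z^2\ge1)>0$, in both cases
$$P(W_1\ge x)\ge cP(\Pi_{d-1}\ge x).\tag{8}$$

**Lemma 4.** *Write $P(\Pi_j\ge x)=x^{-p}e^{j\psi(p)}G_j(\log x)$. The following hold uniformly in $p\in[1/2,2]$, for large $j$.*

*(a) $G_j(y)\le Cj^{-1/2}$ for all $y$, and $G_j(y)\ge cj^{-1/2}$ if $|y-j\psi'(p)|\le\sqrt j$.*

*(b) If $\log V$ is non-lattice and $y-j\psi'(p)=o(\sqrt j)$, then $G_j(y)\sim1/\{p\sqrt{2\pi j\psi''(p)}\}$.*

*Proof.* We have $G_j(y)=E_p[e^{-p(\log\Pi_j-y)};\log\Pi_j\ge y]$. By the Berry–Esseen theorem, every unit interval has probability at most $Cj^{-1/2}$ for $\log\Pi_j$ under $P_p$. For $y$ in the stated range, $[y,y+C_1]$ has probability at least $j^{-1/2}$ if the constant $C_1$ is large. This proves (a).

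In the non-lattice case, Bahadur and Ranga Rao (1960) and Petrov (1965) show that
$$P\{\log\Pi_j\ge j\psi'(q)\}\sim\frac{e^{-jI(q)}}{q\sqrt{2\pi j\psi''(q)}},$$
uniformly for $q$ in compact subsets of $(0,\infty)$. Choose $q$ with $j\psi'(q)=y$. Then $q-p=o(j^{-1/2})$, so $-jI(q)=j\psi(p)-py+o(1)$. This proves (b). ∎

**Lemma 5.** *There are numbers $\gamma_n(p)\asymp\ell e^{d\psi(p)}$ such that, uniformly in $p\in[1,2]$:*

*(a) $P(B_1\ge x)\le C\gamma_n(p)d^{-1/2}x^{-p}$ for all $x>0$. Also, $EB_1^2\le C\ell e^{d\psi(2)}$.*

*(b) If $\log V$ is non-lattice and $\log x=d\psi'(p)+o(\sqrt d)$, then*
$$P(B_1\ge x)\sim\frac{\gamma_n(p)\,x^{-p}}{p\sqrt{2\pi d\psi''(p)}}.$$

*Proof.* In the non-serial case, this is Lemma 4. In the serial case, put $h=\min(|s-t|,d)$ for $s,t$ in one block. Strict convexity gives
$$E(W_sW_t)^{p/2}\le e^{(d-h)\psi(p)+2h\psi(p/2)}\le e^{d\psi(p)-\kappa h}.\tag{9}$$
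Taking $p=2$ and summing proves the bound on $EB_1^2$.

*Short sums.* Let $S=W_1+\dots+W_k$ and $\gamma_n(p)=(\ell/k)ES^p$. Since $\sum_tW_t^p\le S^p\le\sum_{s,t}(W_sW_t)^{p/2}$, (9) shows that $\gamma_n(p)\asymp\ell e^{d\psi(p)}$.

The terms of $S$ share $d-k$ factors. Thus $S=\Pi_{d-k}R$, where
$$R=\sum_{t=1}^kZ_t^2\prod_{i=1}^{t-1}V_i\prod_{i=t-d+1}^{k-d}V_i$$
is independent of $\Pi_{d-k}$. For $q\in[1/2,3]$, we have $ce^{k\psi(q)}\le ER^q\le Ck^3e^{k\psi(q)}$.

Let $\tilde E$ be expectation under the density $R^p/ER^p$. Taking $q=p\pm k^{-1/2}$ gives
$$\tilde E\exp\big[\pm k^{-1/2}\{\log R-k\psi'(p)\}\big]\le Ck^3 .$$
Under this law, $\log R-k\psi'(p)$ is therefore $O_P(\sqrt k\log k)=o_P(\sqrt d)$. Moreover,
$$P(S\ge x)=x^{-p}\,ES^p\;\tilde EG_{d-k}(\log x-\log R).$$
By Lemma 4 and bounded convergence, the tail estimates in (a) and (b) hold for $(\ell/k)P(S\ge x)$.

*Blocks.* Split $B_1$ into $\ell/k$ consecutive sums $S_i$, each distributed as $S$. At most $2h\ell/k$ ordered pairs of times at distance $h$ belong to different sums. By (9), and since $k/\sqrt d\to\infty$,
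$$\Gamma:=\sum_{i\ne j}E(S_iS_j)^{p/2}\le e^{d\psi(p)}(C\ell/k+\ell^2e^{-\kappa d})=o\{\gamma_n(p)d^{-1/2}\}.$$
Let $0<\epsilon<1$. If $B_1\ge x$ and every $S_i<(1-\epsilon)x$, then $\sum_{i\ne j}S_iS_j=\sum_iS_i(B_1-S_i)\ge\epsilon x^2$. Bonferroni's and Markov's inequalities now give
$$\frac\ell kP(S\ge x)-\frac\Gamma{x^p}\le P(B_1\ge x)\le\frac\ell kP\{S\ge(1-\epsilon)x\}+\frac\Gamma{\epsilon x^p}.$$
Take $\epsilon=1/2$ for (a). For (b), let $n\to\infty$ and then $\epsilon\to0$. ∎

## Appendix B. Proofs

### B.1. Proof of Proposition 1

Since $\langle\hat Z^2\rangle=1$, we have $\sum_t\hat H_{tt}-n\nu=\sum_t(\hat W_t-m)$. The remainder in the proposition is therefore
$$\sum_t(\hat W_t-W_t)+2\sum_{h=1}^{d-1}\sum_t\hat H_{t,t-h},\tag{10}$$
where the second sum is present only in the serial case.

*Conditional mean.* By Lemmas 1 and 2(a), both $E^*W_t$ and $E^*\hat W_t$ equal $m\{1+O(d^2n^{2\epsilon-1/2})\}$. In each of the $\nu$ monomials of $\hat H_{t,t-h}$, site $t$ occurs once and every other site occurs at most twice. Since $\langle\hat Z\rangle=0$, each monomial has conditional mean $O(dn^{2\epsilon-1/2})$. Thus (10) has conditional mean $O(2^dn^{1/2+3\epsilon})$, and $\epsilon$ is arbitrarily small.

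*Fluctuations.* By Lemma 2(b)–(c), it suffices to show that each summand in (10) has $L^p$ norm at most $Ce^{d\psi(p)/p-\kappa d}$ under $E^\circ$. Powers of $d$ are absorbed by reducing $\kappa$.

Under $E^\circ$, the sites are independent, and Lemma 1 gives $\|\hat Z^2-Z^2\|_p\le C\delta$. Replacing one factor at a time,
$$\|\hat W_t-W_t\|_p\le Cd\delta\{e^{\psi(p)/p}+C\delta\}^{d-1}.$$
This is enough, since $d=O(\log n)$.

Next, set $\omega(z,z')=|1+zz'|/\{(1+z^2)(1+z'^2)\}^{1/2}\le1$. Then
$$|\hat H_{t,t-h}|\le|\hat Z_t\hat Z_{t-h}|+(\hat W_t\hat W_{t-h})^{1/2}\,\Omega,\qquad\Omega=\prod_{j=1}^{d-1}\omega(\hat Z_{t-j},\hat Z_{t-h-j}).$$
The first term has norm at most $1$. Let $\bar W=\prod_{j=0}^{d-1}\hat V_{t-j}\ge\hat W_t$, so that $E^\circ\bar W^p\le Ce^{d\psi(p)}$. By the Cauchy–Schwarz inequality, it remains to prove
$$E^\circ(\bar W^p\Omega^p)\le e^{-\kappa d}E^\circ\bar W^p.\tag{11}$$

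For two independent draws $z,z'$ from the empirical scores, $1-\omega^2=(z-z')^2/\{(1+z^2)(1+z'^2)\}$. Hence
$$4E^\circ(1-\omega^2)\ge(E^\circ|z-z'|)^2\ge\langle|\hat Z|\rangle^2\ge1/\langle\hat Z^4\rangle\ge c.$$
Under the law tilted by $\bar W^p$, the sites remain independent, and each has density at least $1/C$ with respect to the empirical law. Since $1-\omega^p\ge(1-\omega^2)/2$, each factor of $\Omega^p$ has tilted mean at most $1-c$.

The $d-1$ pairs of sites in $\Omega$ form disjoint paths, so at least $(d-1)/2$ of them are pairwise disjoint. Bounding the other factors by $1$ proves (11). ∎

### B.2. Proof of Theorem 3

By Lemma 3, it suffices to study $Q_n$. We use the martingale method of Hall (1984). We also use the inequality $E|\sum\zeta_i|^s\le2\sum E|\zeta_i|^s$, valid for martingale differences and $1\le s\le2$ (von Bahr and Esseen, 1965).

For $s\perp t$ and $q\ge1/2$, factorising the sum over subsets gives $\|\xi_s\cdot\xi_t\|_{2q}\le Cd\|1+ZZ'\|_{2q}^d$. Also $|\xi_t|^2\le W_t$. By Minkowski's inequality and $\ell=e^{o(d)}$,
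$$u_n(q):=N^{2-2q}E\{(\eta_1\cdot\eta_2)^2/\nu\}^q\le e^{o(d)}n^{2-2q}(Eg^q)^d,$$
$$v_n(q):=N^{1-q}E(|\eta_1|^2/\nu)^q\le e^{o(d)}n^{1-q}\{E(V/2)^q\}^d .$$
At $q=1$, the functions $\log Eg^q$ and $\log E(V/2)^q$ vanish. Their derivatives there are $2J$ and $I(1)$.

If $\lambda<J$, then $u_n(q)\to0$ for some $q\in(1/2,1)$. Two applications of the von Bahr–Esseen inequality give $E|Q_n|^{2q}\le Cu_n(q)\to0$.

If $\lambda>J$, then by (4) both $u_n(q)$ and $v_n(q)$ tend to $0$ for some $q\in(1,2)$. Write $Q_n=\sum_a\zeta_a$, with the martingale differences
$$\zeta_a=\frac{\sqrt2}{N\sqrt\nu}\,\eta_a\cdot(\eta_1+\dots+\eta_{a-1}).$$
Rosenthal's inequality, applied given $\eta_a$, yields $\sum_aE|\zeta_a|^{2q}\le C\{v_n(q)+u_n(q)\}\to0$.

The conditional variances add up to $2N^{-2}\nu^{-1}\sum_{j<N}|\eta_1+\dots+\eta_j|^2$. Separating squares from cross products, for $j\le N$,
$$E\big||\eta_1+\dots+\eta_j|^2-j\nu\big|\le CN\nu\,v_n(q)^{1/q}+N\sqrt{2\nu}=o(N\nu).$$
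The sum of the conditional variances thus tends to $1$ in probability, and the martingale central limit theorem applies. ∎

### B.3. Proof of Theorem 2

Fix $p\in[1,2]$. Since $\lambda<\log\beta$,
$$\frac1d\log\frac{M_n(p)}{b_n}\to\frac{\psi(p)-(p/2)\log2-(p-1)\lambda}p>0 .$$
Also,
$$\frac1d\log\frac{M_n(p)}{2^d\sqrt n}\to\lambda\Big(\frac1p-\frac12\Big)+\Big\{\frac{\psi(p)}p-\psi(1)\Big\}>0,\tag{12}$$
because both terms are non-negative, the first is positive if $p<2$, and the second is positive if $p>1$. By Lemma 3, $T_n=O_P(1)$. Proposition 1 therefore gives
$$n(L_n-\nu)=\Sigma_n+O_P\{e^{-\kappa d}M_n(p)\},\qquad b_n=O\{e^{-\kappa d}M_n(p)\}.\tag{13}$$
The chi-square quantile is $\nu+O(\sqrt\nu)$, so the test compares $n(L_n-\nu)$ with a number that is $O(b_n)$.

*Case (i).* Since $e^{\psi(2)}>4$, we have $\operatorname{var}D_n\ge N(\ell EW_1^2-\ell^2m^2)\ge cM_n(2)^2$. The Lyapunov ratio of order $q>2$ is at most
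$$\exp\big[d\{(1-q/2)\lambda+\psi(q)-q\psi(2)/2\}+o(d)\big].$$
The expression in braces vanishes at $q=2$, with derivative $\{I(2)-\lambda\}/2<0$. Hence $D_n/(\operatorname{var}D_n)^{1/2}$ converges in law to $N(0,1)$. Lemma 3 and (13) with $p=2$ give both the divergence and the limit $1/2$.

*Case (iii).* For $q<1$ close to $1$, the inequality $\lambda<I(1)$ gives
$$E\Big(\frac1{nm}\sum_tW_t\Big)^q\le Cn^{1-q}e^{d\{\psi(q)-q\log2\}}\to0 .$$
By (13) with $p=1$, $L_n/\nu\to0$ in probability. This also gives the divergence.

*Case (ii).* Define $p_n\to p$ by $I(p_n)=(\log n)/d$, so that $\log M_n(p_n)=d\psi'(p_n)$. Set
$$a_n^{p_n}=\frac{N\gamma_n(p_n)}{p_n\sqrt{2\pi d\psi''(p_n)}}.$$
Then $cM_n(p_n)/\sqrt d\le a_n\le CM_n(p_n)$. Since $M_n(p)=M_n(p_n)e^{o(d)}$ and $\sigma_n\le M_n(p_n)$, Lemma 3 and (13) give $n(L_n-\nu)=D_n+o_P(a_n)$ and $b_n=o(a_n)$.

By Lemma 5, $NP(B_1\ge a_nx)$ converges to $x^{-p}$ and is bounded by $Cx^{-p_n}$. Dominated convergence gives
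$$NE\big(e^{iuB_1/a_n}-1-iuB_1/a_n\big)\to iu\int_0^\infty(e^{iux}-1)x^{-p}\,dx .$$
By (12), $N(EB_1/a_n)^2\to0$. So the right-hand side is the limit of $\log Ee^{iuD_n/a_n}$.

It is the exponent of a centred stable law of index $p$ without negative jumps. This law is continuous and gives mass $1-1/p$ to $(0,\infty)$ (Zolotarev, 1986). This proves (ii).

*Divergence for $\lambda=I(p)$, $1\le p\le2$.* No lattice condition is needed here. We have $M_n(p)=e^{d\psi'(p)+o(d)}$. Choose $q\in(1/2,p)$ so close to $p$ that $x=e^{d\psi'(q)}$ is exponentially larger than both $2^d$ and $e^{-\kappa d}M_n(p)$. By (8) and Lemma 4(a),
$$(n/d)P(W_1\ge3x)\ge e^{d\{\lambda-I(q)\}+o(d)}\to\infty.\tag{14}$$

In the non-serial case, set $\Xi_a=W_a$. In the serial case, condition on all observations outside the windows of the times $2da$, $1\le a\le n/(2d)$. Let $\Xi_a$ be the sum of the $W_t$ whose window meets that of $2da$. No window meets two of the selected windows. Hence the $\Xi_a$ are conditionally independent, and $\Sigma_n-\sum_a\Xi_a$ is conditionally constant.

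Since $E\Xi_a\le2dm=o(x)$, with probability tending to one at least half of the $\Xi_a$ lie in $[0,x]$ with conditional probability at least $1/2$. Each also lies in $[3x,\infty)$ with conditional probability at least $P(W_1\ge3x)$.

Let $\mathcal Q(\Xi)=\sup_yP(y\le\Xi\le y+x)$. For these indices, conditionally, $1-\mathcal Q(\Xi_a)\ge\min\{1/2,P(W_1\ge3x)\}$. For independent variables, the Kolmogorov–Rogozin inequality (Petrov, 1975, Chapter III) states that
$$\mathcal Q\Big(\sum_a\Xi_a\Big)\le C\Big[\sum_a\{1-\mathcal Q(\Xi_a)\}\Big]^{-1/2}.$$
By (14), $P(|\Sigma_n|\le x/2)\to0$. The divergence now follows from (13). ∎

### B.4. Proof of Theorem 1

Since $\nu\to\infty$, (3) is equivalent to the convergence in law of $(L_n-\nu)/\sqrt{2\nu}$ to $N(0,1)$. By passing to subsequences, we may assume that $(\log n)/d\to\lambda\in(0,\infty]$, and that $n/n_*(d)$ is either bounded or tends to infinity.

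If $\lambda<\log\beta$, then $n/n_*(d)\to0$, and (3) fails by Theorem 2. So let $\lambda\ge\log\beta$, and write $p=p_*$. By (1),
$$\{M_n(p)/b_n\}^p\asymp(\beta^d/n)^{p-1}\le e^{o(d)}.\tag{15}$$
Since $\lambda>\log2$, we also have $2^dn^{1/2+\epsilon}=o(b_n)$ for small $\epsilon$. Proposition 1 and Lemma 3 yield
$$\frac{L_n-\nu}{\sqrt{2\nu}}=\frac{D_n}{b_n}+Q_n+O_P\Big(\frac{\sigma_n}{db_n}\Big)+o_P(1).\tag{16}$$
By (4) and Appendix B.2, $Q_n$ converges in law to $N(0,1)$.

**Sufficiency.** Suppose that $n/n_*(d)\to\infty$. Use the second-moment bound of Lemma 5(a) if $p=2$, and integrate its tail bound if $p<2$. With (15), this gives
$$NE\rho(B_1/b_n)\le C\{n_*(d)/n\}^{p-1}\to0 .$$
Then $D_n/b_n\to0$ in probability by (6), and $\sigma_n\le b_n$ by (5). So (3) follows from (16).

**Necessity.** Suppose that (3) holds while $n\le n':=C_1n_*(d)$. We derive a contradiction in three steps.

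*Step 1: $\sigma_n\ge cb_n$.* Set $b'=n'\sqrt{2\nu}$. The map $u\mapsto u\rho(w/u)$ is non-increasing, so by (8),
$$nE\rho(W_1/b_n)\ge cn'E\rho(\Pi_{d-1}/b').\tag{17}$$

If $p<2$, then (2) gives $\log b'=(d-1)\psi'(p)+O(\log d)$. By Lemma 4(a), the right-hand side of (17) is at least
$$cn'b'^{-p}e^{d\psi(p)}d^{-1/2}\asymp1 .$$

If $p=2$, the right-hand side of (17) is at least
$$cn'b'^{-2}e^{d\psi(2)}P_2(\Pi_{d-1}\le b')\asymp P_2(\Pi_{d-1}\le b').$$
By (2) and the central limit theorem, this probability is at least $1/2-o(1)$.

In both cases, $nE\rho(W_1/b_n)\ge c$ for some $c\le1$. Since $\rho(x/c)\ge\rho(x)/c$, it follows that $\sigma_n\ge cb_n$.

*Step 2: $D_n/\sigma_n\to0$ in probability along a subsequence.* If $\sigma_n/b_n\to\infty$, this is immediate from (16). Otherwise, pass to a subsequence on which $\sigma_n/b_n$ is bounded. By (16), $D_n/b_n$ is then tight, so we may assume that $(D_n/b_n,Q_n)$ converges in law to some $(D,Q)$. Both $Q$ and $D+Q$ are standard Gaussian.

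Fix $u\in\mathbb R$, and set $\zeta=e^{iu(B_1-\ell m)/b_n}$ and $\varphi=E\zeta$. Independence of the blocks gives
$$E\big(Q_ne^{iuD_n/b_n}\big)=\frac{N-1}{\sqrt{2\nu}}\,\varphi^{N-2}\sum_{A\in\mathcal A}\{E(\eta_{1,A}\zeta)\}^2 .$$
By Bessel's inequality, the sum has modulus at most $1-|\varphi|^2$. Since $Nx^{N-2}(1-x^2)\le C$ on $[0,1]$, the whole expression is $O(\nu^{-1/2})$.

The $Q_n$ are uniformly integrable, so $E(Qe^{iuD})=0$ for all $u$. That is, $E(Q\mid D)=0$. As a difference of two Gaussian variables, $D$ is square integrable. Hence $1=E(D+Q)^2=ED^2+1$, so $D=0$. Step 1 then gives $D_n/\sigma_n\to0$.

*Step 3: contradiction.* Set $\zeta_a=(B_a-\ell m)/\sigma_n$ and $\epsilon_n=\ell m/\sigma_n$. By Step 1 and $\lambda>\log2$,
$$N\epsilon_n^2\le C\ell2^d/n\to0 .$$
The $\zeta_a$ are iid, centred and at least $-\epsilon_n$, so they form an infinitesimal array. By Step 2, their sum tends to $0$ in probability. The degenerate convergence criterion (Petrov, 1975, Chapter IX) then gives
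$$NE(\zeta_1;|\zeta_1|<1)\to0,\qquad N\operatorname{var}(\zeta_1\mathbb I\{|\zeta_1|<1\})\to0 .$$
Since $E\zeta_1=0$ and $\zeta_1>-1$, the first limit also gives $NE(\zeta_1;\zeta_1\ge1)\to0$. Thus $NE\rho(|\zeta_1|)\to0$.

Finally, by (5) and the inequality $\rho(x+y)\le4\rho(x)+4\rho(y)$,
$$1=nE\rho(W_1/\sigma_n)\le8NE\rho(|\zeta_1|)+8N\epsilon_n^2\to0,$$
which is impossible. ∎
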